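\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}

\newcommand{\eq}{{\rm eq}}
\newcommand{\on}{{\rm on}}
\newcommand{\off}{{\rm off}}
\newcommand{\CQFD}{\hfill $\square$}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}

\begin{document}

\title{A short proof of the intermediate scaling limit\\ for the on-off traffic model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Consider many independent stationary on-off sources whose on-periods
have a regularly varying tail of index $-\alpha$, $1<\alpha<2$, and
whose off-periods have a lighter tail. Dombry and Kaj showed, for
off-periods with a tail exponent between $\alpha$ and $2$, that under
intermediate scaling the centered workload converges to fractional
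Poisson motion in the space of continuous functions. We give a short
direct proof, which compares a source with the same source deprived of
its initial cycle. One deterministic inequality controls this
comparison, both for tightness and for the finite-dimensional
distributions. No limit theorem for renewal processes is used. The
argument also gives the limit when the two tails are asymptotically
proportional.
\end{abstract}

\section{Introduction}

The on-off model explains long-range dependence in network traffic by
heavy tails at the level of individual users. A link is shared by $m$
independent sources, each of which transmits at unit rate during its
on-periods and is silent during its off-periods. When the on-periods
have a regularly varying tail with exponent between $1$ and $2$, the
fluctuations of the workload on a long time scale $a$ depend on the
relative size of $m$ and $a$. Taqqu, Willinger and Sherman (1997)
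\cite{TWS} took the two limits in succession. Mikosch, Resnick,
Rootz\'en and Stegeman (2002) \cite{MRRS} took them together, and found
fractional Brownian motion when $m$ grows fast and stable L\'evy motion
when $m$ grows slowly. Dombry and Kaj (2011) \cite{DK} settled the
intermediate regime. There the limit is fractional Poisson motion, a
process introduced by Gaigalas and Kaj (2003) \cite{GK} and studied as
a Poisson integral in Gaigalas (2006) \cite{G06} and Kaj and Taqqu
(2008) \cite{KT}. The purpose of this paper is to give a simpler proof
of the Dombry--Kaj theorem.

The proof in \cite{DK} is a reduction. The workload is written as a
multiple of a sum of renewal counting processes plus two remainders,
which are removed by stable limit theorems. The limit itself is
supplied by the main theorem of \cite{GK}, and tightness by the
variance asymptotics for the on-off process quoted from \cite{MRRS}.
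Both inputs rest on heavy-tailed renewal theory. The renewal limit has
since been approached through moment measures of all orders by Dombry
and Kaj (2013) \cite{DK13}, and, for one-dimensional distributions,
through large deviations by Leipus, Pilipauskait\.e and Surgailis
(2021) \cite{LPS}. The latter paper also treats more general
regenerative sources, again by reduction to the renewal case.

Closest to our method is the work of Kaj and Martin-L\"of (2012)
\cite{KML} on sums of inverse L\'evy subordinators. Their Lemmas 5
and 8 differentiate the one-dimensional moment generating function in
time, couple the stationary process with the undelayed one, condition
on the delay, and apply the law of large numbers. The passage to the
limit there requires moment estimates, and the multivariate
distributions are then obtained from recursive integral equations.

We use the same kind of coupling, with two simplifications. First, for
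on-off paths the coupling error obeys a deterministic bound, which
provides at once the domination, the law of large numbers and the
tightness estimate. Second, we apply the chain rule with a test
function inside the exponential. This handles all finite-dimensional
distributions together, and the same identity recognizes the limit as a
Poisson integral. It may be seen as a continuous-time form of the
telescoping of characteristic functions used for stationary sequences,
for instance by Bartkiewicz, Jakubowski, Mikosch and Wintenberger
(2011) \cite{BJMW}. Beyond the construction of the model and of the
limit, we quote only Potter's bound and the moment criterion for
tightness.

Section 2 describes the model and these tools. Section 3 states the
theorem, together with a complement for proportional tails, and
outlines the argument. The proofs are in Section 4.

\section{The model and background results}

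We keep essentially the notation of \cite{DK}. The on-periods
$X_1,X_2,\dots$ and the off-periods $Y_\off,Y_1,Y_2,\dots$ are
independent non-negative random variables, with distributions $F_\on$
and $F_\off$ and means $\mu_\on,\mu_\off>0$, respectively. A bar
denotes the tail of a distribution. We assume that
\begin{equation}\label{eq:on}
\bar F_\on(x)=x^{-\alpha}L_\on(x),\qquad 1<\alpha<2,
\end{equation}
with $L_\on$ slowly varying at infinity, and that
\begin{equation}\label{eq:off}
\bar F_\off(x)/\bar F_\on(x)\to0,\qquad x\to\infty.
\end{equation}
The hypothesis of \cite{DK}, that the two tails are regularly varying
with exponents $1<\alpha_\on<\alpha_\off<2$, implies \eqref{eq:on} and
\eqref{eq:off} with $\alpha=\alpha_\on$. Put
\[
\mu=\mu_\on+\mu_\off,\qquad p=\mu_\on/\mu,\qquad q=\mu_\off/\mu,
\qquad F=F_\on*F_\off.
\]

To start the source in equilibrium, take a Bernoulli variable $B$ of
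mean $p$ and variables $X^\eq$, $Y^\eq$ with densities
$\bar F_\on/\mu_\on$, $\bar F_\off/\mu_\off$, independent of each other
and of the variables above. Set
\[
X_0=BX^\eq,\qquad Y_0=BY_\off+(1-B)Y^\eq.
\]
With $Z_n=X_n+Y_n$ and $T_n=Z_0+\dots+Z_n$, the input process is
\[
I(t)=1_{[0,X_0)}(t)+\sum_{n\ge0}1_{[T_n,T_n+X_{n+1})}(t),\qquad t\ge0.
\]
This is the standard construction of the strictly stationary on-off
process, see \cite{HRS,MRRS}. By definition, $I(0)=B$ almost surely,
$I(Z_0+\cdot)$ is independent of $(B,X_0,Y_0)$, and
\begin{equation}\label{eq:dens}
\begin{gathered}
\bbP(B=1,\,X_0\in dx)=\bar F_\on(x)\frac{dx}{\mu},\qquad
\bbP(B=0,\,Y_0\in dx)=\bar F_\off(x)\frac{dx}{\mu},\\
\bbP(Z_0\in dx)=\bar F(x)\frac{dx}{\mu}.
\end{gathered}
\end{equation}
The workload of $m$ sources is $W_m(t)=\sum_{j=1}^m\int_0^tI^j(s)\,ds$,
where the $I^j$ are independent copies of $I$. Time is rescaled by
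$a=a_m\to\infty$, subject to the intermediate connection rate condition
\begin{equation}\label{ICR}
ma\bar F_\on(a)=mL_\on(a)/a^{\alpha-1}\to\mu c^{\alpha-1},
\qquad 0<c<\infty. \tag{ICR}
\end{equation}
In particular $m/a\to0$, because $\alpha<2$.

Let $N$ be a Poisson measure on $\bbR\times\bbR^+$ with intensity
$n(dx,du)=\alpha u^{-\alpha-1}dx\,du$. Standard fractional Poisson
motion of index $H=(3-\alpha)/2$ is the continuous version of
\begin{equation}\label{eq:FPM}
P_H(t)=\frac1{\sigma_\alpha}\int_{\bbR\times\bbR^+}\int_0^t
1_{[x,x+u]}(y)\,dy\,(N-n)(dx,du),
\end{equation}
where $\sigma_\alpha^2=2/((\alpha-1)(2-\alpha)(3-\alpha))$. As for any
Poisson measure, the compensated integral of a real kernel
$k\in L^2(n)$ satisfies
\begin{equation}\label{eq:poisson}
\bbE\exp\Big(i\int k\,d(N-n)\Big)=\exp\int\Psi(k)\,dn,
\qquad \Psi(z)=e^{iz}-1-iz.
\end{equation}

We use two textbook results. Fix
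$0<\varepsilon<\min(\alpha-1,2-\alpha)$ and put
\[
h(r)=r^{-\alpha-\varepsilon}+r^{-\alpha+\varepsilon},\qquad r>0.
\]
\begin{itemize}
\item \emph{Potter's bound} \cite[Theorem 1.5.6]{BGT}. Under
\eqref{eq:on} there is $x_0>0$ such that
$\bar F_\on(y)/\bar F_\on(x)\le2h(y/x)$ for all $x,y\ge x_0$.
\item \emph{The moment criterion} \cite[Theorem 12.3]{Bill}. Continuous
processes $V_m$ with $V_m(0)=0$ form a tight sequence in $C[0,T]$ if,
for some $C,\delta>0$ and all large $m$,
$\bbE|V_m(t)-V_m(s)|^2\le C|t-s|^{1+\delta}$ for $s,t\in[0,T]$.
\end{itemize}

Let us record what the assumptions give after rescaling. From now on
$m$ is large, and $C$ denotes constants that do not depend on it. Since
$h$ decreases and $\bar F_\on\le1$, Potter's bound extends to
$0<y<x_0\le x$ with $2/\bar F_\on(x_0)$ in place of $2$. Moreover
$\bar F(x)\le\bar F_\on(x/2)+\bar F_\off(x/2)\le C\bar F_\on(x)$. Hence
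\eqref{ICR} yields
\begin{equation}\label{eq:dom}
ma\bar F(ar)\le Ch(r),\qquad r>0,
\end{equation}
and the same bound holds for the smaller tails $\bar F_\on$ and
$\bar F_\off$. For fixed $r>0$,
\begin{equation}\label{eq:lim}
ma\bar F_\on(ar)/\mu\to c^{\alpha-1}r^{-\alpha},\qquad
ma\bar F_\off(ar)/\mu\to0.
\end{equation}
Finally, as $1<\alpha\pm\varepsilon<2$,
\begin{equation}\label{eq:int}
\int_0^\infty(r\wedge t)h(r)\,dr\le Ct^2h(t),\qquad t>0.
\end{equation}

\section{The intermediate limit}

The following is the main theorem of \cite{DK}, with the assumption on
the off-periods relaxed to \eqref{eq:off}.

\begin{theo}\label{theo:main}
Assume \eqref{eq:on}, \eqref{eq:off} and \eqref{ICR}. Then
\[
V_m(t):=\frac{W_m(at)-mat\mu_\on/\mu}{a}\;\Longrightarrow\;
V(t):=\sigma_\alpha\frac{\mu_\off}{\mu}\,c\,P_H(t/c)
\]
in the space of continuous functions on $\bbR^+$, with the topology of
locally uniform convergence.
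\end{theo}

Equal tail exponents are not covered by the method of \cite{DK}. When
the tails are asymptotically proportional, our proof needs only one
more term.

\begin{prop}\label{prop:equal}
Assume \eqref{eq:on} and \eqref{ICR}, and replace \eqref{eq:off} by
$\bar F_\off(x)/\bar F_\on(x)\to\lambda\in(0,\infty)$. Let
$c'=\lambda^{1/(\alpha-1)}c$ and let $P_H'$ be an independent copy of
$P_H$. Then, in the same space,
\[
V_m(t)\;\Longrightarrow\;
\sigma_\alpha\big(q\,c\,P_H(t/c)-p\,c'\,P_H'(t/c')\big).
\]
\end{prop}

\paragraph{Outline of the proof of Theorem \ref{theo:main}.}
We work with a single centered and rescaled source, and with what is
left of it after its initial cycle:
\[
J(s)=I(as)-p,\qquad J^*(s)=J(s+Z_0/a),\qquad s\ge0.
\]
Both depend on $m$ through $a$ and take the values $q$ and $-p$. The
process $V_m(t)$ is a sum of $m$ independent copies of $\int_0^tJ$.
Since $J(0)=B-p$ is centered and independent of $J^*$, every bounded
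measurable functional $G$ satisfies
\begin{equation}\label{eq:key}
\bbE[J(0)G(J)]=\bbE\big[J(0)\big(G(J)-G(J^*)\big)\big].
\end{equation}
Stationarity expresses both the variance and the characteristic
function of a source through expectations of this form. On the right of
\eqref{eq:key} only the initial cycle distinguishes the two paths, and
its law is explicit by \eqref{eq:dens}. All that is needed about the
later cycles is that they average out.

\section{Proof of Theorem \ref{theo:main}}

We use three lemmas. The first is deterministic, and the other two are
under the assumptions of the theorem.

\begin{lem}\label{lem:cut}
Let $w:[0,\infty)\to[-p,q]$ be measurable, and let $\tilde w$ be
obtained from $w$ by removing an interval $[x,x+r)$, that is,
$\tilde w(s)=w(s)$ for $s<x$ and $\tilde w(s)=w(s+r)$ for $s\ge x$. Then
\[
\Big|\int_0^t(w-\tilde w)\Big|\le r\wedge t,\qquad t\ge0.
\]
\end{lem}

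\begin{lem}\label{lem:var}
For all large $m$ and all $t>0$,
\[
m\,\bbE\Big(\int_0^tJ\Big)^2\le Ct^3h(t).
\]
Moreover, $\int_0^tJ^*\to0$ in probability for each $t\ge0$.
\end{lem}

\begin{lem}\label{lem:lim}
Let $f=\sum_{k=1}^d\theta_k1_{[0,t_k]}$ with $\theta_k\in\bbR$ and
$t_k\ge0$. For each $y\ge0$,
\[
m\,\bbE\Big[J(y)\,e^{i\int_y^\infty fJ}\Big]\;\to\;
\phi(y):=q\,c^{\alpha-1}\int_0^\infty
\Big(e^{iq\int_y^{y+r}f}-1\Big)r^{-\alpha}\,dr,
\]
and the left side is bounded uniformly in $y$ and $m$.
\end{lem}

\paragraph{Proof of Theorem \ref{theo:main}.}
The sources are independent, centered and stationary, so Lemma
\ref{lem:var} gives
$\bbE|V_m(t)-V_m(s)|^2\le C_T|t-s|^{3-\alpha-\varepsilon}$ on $[0,T]$.
As $3-\alpha-\varepsilon>1$, the sequence $(V_m)$ is tight in $C[0,T]$
for every $T$, and hence in the space of continuous functions on
$\bbR^+$.

For the finite-dimensional distributions we use the chain rule in the
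form
\begin{equation}\label{eq:chain}
e^{i\int g}-1=i\int g(y)\,e^{i\int_y^\infty g}\,dy,
\end{equation}
valid for real integrable $g$. Let $f$ be as in Lemma \ref{lem:lim} and
take $g=fJ$. By that lemma and bounded convergence,
\[
m\big(\bbE e^{i\int fJ}-1\big)\to i\int f(y)\phi(y)\,dy.
\]
Since $\sum_k\theta_kV_m(t_k)$ is a sum of $m$ independent copies of
$\int fJ$, it follows that
\begin{equation}\label{eq:cf}
\bbE e^{i\sum_k\theta_kV_m(t_k)}=\big(\bbE e^{i\int fJ}\big)^m
\to\exp\Big(i\int f(y)\phi(y)\,dy\Big).
\end{equation}

It remains to recognize this limit. The map $(x,u)\mapsto(cx,cu)$
carries $n$ to $c^{\alpha-1}n$, so \eqref{eq:FPM} and
\eqref{eq:poisson} give
\[
\bbE e^{i\sum_k\theta_kV(t_k)}
=\exp\Big(c^{\alpha-1}\int\Psi\Big(q\int_x^{x+u}f\Big)\,n(dx,du)\Big).
\]
By \eqref{eq:chain} with $g=qf1_{[x,x+u]}$,
\[
\Psi\Big(q\int_x^{x+u}f\Big)
=iq\int_x^{x+u}f(y)\Big(e^{iq\int_y^{x+u}f}-1\Big)\,dy.
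\]
Integrate against $c^{\alpha-1}n$, and for fixed $y$ and $u$ replace
$x$ by $r=x+u-y\in(0,u)$. Since
$\int_r^\infty\alpha u^{-\alpha-1}du=r^{-\alpha}$, the result is
$i\int f(y)\phi(y)\,dy$. Fubini's theorem applies because the last
bracket is bounded by $C(r\wedge1)$. Thus the limit in \eqref{eq:cf} is
the characteristic function of $(V(t_1),\dots,V(t_d))$, and the theorem
follows. \CQFD

\paragraph{Proof of Lemma \ref{lem:cut}.}
Two values of $w$ differ by at most $p+q=1$, which gives the bound $t$.
The integral vanishes for $t\le x$, and for $t>x$ it equals
$\int_0^r(w(x+s)-w(t+s))\,ds$, which gives the bound $r$. \CQFD

\paragraph{Proof of Lemma \ref{lem:var}.}
The path $J^*$ is $J$ with $[0,Z_0/a)$ removed. By stationarity,
\eqref{eq:key} and Lemma \ref{lem:cut},
\begin{align*}
\bbE\Big(\int_0^tJ\Big)^2
&=2\int_0^t\bbE\Big[J(y)\int_y^tJ\Big]dy\\
&=2\int_0^t\bbE\Big[J(0)\int_0^{t-y}(J-J^*)\Big]dy
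\le2t\,\bbE\Big[\frac{Z_0}{a}\wedge t\Big].
\end{align*}
By \eqref{eq:dens}, \eqref{eq:dom} and \eqref{eq:int},
\[
m\,\bbE\Big[\frac{Z_0}{a}\wedge t\Big]
=\int_0^\infty(r\wedge t)\,\frac{ma\bar F(ar)}{\mu}\,dr\le Ct^2h(t).
\]
This proves the first claim. In particular $\int_0^tJ\to0$ in $L^2$,
and the second claim follows from $|\int_0^t(J-J^*)|\le Z_0/a$. \CQFD

\paragraph{Proof of Lemma \ref{lem:lim}.}
By stationarity the left side equals $m\,\bbE[J(0)G(J)]$, where
\[
G(w)=\exp\Big(i\int_0^\infty f(y+s)w(s)\,ds\Big)
=\exp\Big(i\sum_k\theta_k\int_0^{(t_k-y)_+}w\Big).
\]
By Lemma \ref{lem:cut}, removing an interval of length $r$ from $w$
changes $G(w)$ by at most $K(r\wedge1)$, where
$K=\sum_k|\theta_k|(1\vee t_k)$ does not depend on $y$.

Let $J_r$ be the path $J^*$ preceded by an on-period of length $r$:
\[
J_r(s)=q\quad(s<r),\qquad J_r(s)=J^*(s-r)\quad(s\ge r).
\]
Removing the initial off-period from $J$ leaves $J_{X_0/a}$, which
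coincides with $J^*$ when $B=0$. We make this replacement on the right
of \eqref{eq:key}. Using \eqref{eq:dens} and the independence of $J^*$
and $(B,X_0)$, we obtain
\begin{equation}\label{eq:main}
m\,\bbE[J(0)G(J)]
=q\int_0^\infty\bbE\big[G(J_r)-G(J^*)\big]\,
\frac{ma\bar F_\on(ar)}{\mu}\,dr+R_m,
\end{equation}
where, on separating the cases $B=1$ and $B=0$,
\[
|R_m|\le Km\,\bbE\Big[\frac{Y_0}{a}\wedge1\Big]
\le K\mu_\off\frac ma
+K\int_0^\infty(r\wedge1)\,\frac{ma\bar F_\off(ar)}{\mu}\,dr.
\]
We have $|G(J_r)-G(J^*)|\le K(r\wedge1)$. By \eqref{eq:dom}, the
integrands in the last two displays are therefore dominated by
$C(r\wedge1)h(r)$, which is integrable by \eqref{eq:int}. Together with
$m/a\to0$ and \eqref{eq:lim}, this gives the uniform bound and shows
that $R_m\to0$.

For fixed $r$ and $t$, Lemma \ref{lem:var} gives
\[
\int_0^tJ_r=q(r\wedge t)+\int_0^{(t-r)_+}J^*\to q(r\wedge t)
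\]
in probability. Hence $\bbE G(J_r)\to\exp(iq\int_y^{y+r}f)$, and
likewise $\bbE G(J^*)\to1$. By \eqref{eq:lim} and dominated
convergence, \eqref{eq:main} tends to $\phi(y)$. \CQFD

\medskip
This completes the proof of Theorem \ref{theo:main}. We end with the
case of proportional tails.

\paragraph{Proof of Proposition \ref{prop:equal}.}
The bound \eqref{eq:dom} used only $\bar F_\off=O(\bar F_\on)$, so
Lemma \ref{lem:var} and tightness are unaffected. The second limit in
\eqref{eq:lim} becomes $(c')^{\alpha-1}r^{-\alpha}$. In the proof of
Lemma \ref{lem:lim}, remove the initial off-period only when $B=1$, so
that $|R_m|\le K\mu_\off m/a$. When $B=0$ we have $J=J'_{Y_0/a}$, where
$J'_r$ is defined like $J_r$ with $-p$ in place of $q$. By
\eqref{eq:dens}, the right side of \eqref{eq:main} acquires the term
\[
-p\int_0^\infty\bbE\big[G(J'_r)-G(J^*)\big]\,
\frac{ma\bar F_\off(ar)}{\mu}\,dr.
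\]
By the same domination this term is uniformly bounded and tends to
$\tilde\phi(y)$, defined like $\phi(y)$ with $(-p,c')$ in place of
$(q,c)$. The limit in \eqref{eq:cf} is now
$\exp(i\int f\phi)\exp(i\int f\tilde\phi)$. The computation following
\eqref{eq:cf} holds with any real number in place of $q$, so the two
factors are the finite-dimensional characteristic functions of
$\sigma_\alpha q\,cP_H(t/c)$ and $-\sigma_\alpha p\,c'P'_H(t/c')$.
\CQFD

\end{document}
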